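# A Short Proof of Trajectory Convergence for SGD with Random Reshuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Ma & Zhou (2020) states that, under full minimizer coherence, every trajectory of SGD with random reshuffle and step size $\eta\le 1/L$ converges to a global minimizer. Its proof compares the limit point sets of $n$ sub-trajectories. We give a shorter, self-contained proof from two elementary bounds on a single gradient step. Under weak strong convexity, the theorem follows by summing a geometric series, which also gives a linear rate for the iterates themselves. Under restricted convexity, it follows by passing to the limit of one epoch. The proof covers the endpoint $\eta=1/L$, which the original argument misses. The same bounds also yield the two convergence rate theorems of that work, with the same constants.

## 1. Introduction

Consider minimizing an average of $n$ sample losses,

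$$\min_{\theta\in\mathbb R^d} f(\theta):=\frac1n\sum_{i=1}^n \ell_i(\theta). \tag{P}$$

Stochastic gradient descent (SGD) with random reshuffle visits the samples in a fresh random order in each epoch and takes one gradient step on each. When the model fits all the data, every minimizer of $f$ also minimizes every $\ell_i$. Ma & Zhou (2020) call this *full minimizer coherence*. Their main result (their Theorem 1) is that SGD with a constant step size then converges to a single minimizer, whichever permutations are drawn.

Their proof has five stages. It establishes monotonic progress towards each minimizer, deduces that the trajectory is bounded, locates the limit points of $n$ sub-trajectories, shows that these $n$ sets coincide, and excludes a second limit point by contradiction. This leads to two questions.

- Can convergence be obtained directly from a single step, without studying these limit point sets?
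- Can such a proof cover the whole range $\eta\le 1/L$, both under the stated assumption of weak strong convexity and under the restricted convexity for which the theorem is also claimed?

### 1.1. Our Contributions

We answer both questions affirmatively. The key observation is that *an SGD step is never longer than the distance to the minimizers of the sampled loss*. We combine it with the usual one-step distance estimate.

- Under weak strong convexity, the distance to the solution set decays geometrically. The step lengths are therefore summable, and the theorem follows. No boundedness lemma, subsequence or limit point is needed.
- Under restricted convexity, each step of a limiting epoch is a projection onto a radius of a sphere, and it starts and ends on that sphere. Such a step cannot move, so the limiting epoch is a single common minimizer.

The recursion used in the first item also proves Theorems 2 and 3 of Ma & Zhou (2020). Finally, an example shows that convergence can fail if weak strong convexity is assumed with all its moduli equal to zero.

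### 1.2. Related Works

**Trajectory convergence of SGD:** The closest proofs are those of Ma & Zhou (2020) and of Zhou et al. (2019). The latter use the sub-trajectory argument for $\eta<1/L$, assuming star-convexity only along the path. We know of no later proof of the theorem. Subsequent analyses of random reshuffle, e.g., Mishchenko et al. (2020), Fan et al. (2023) and Liu (2026), establish rates under different assumptions.

**Finite path length:** Our one-step estimates are standard; see, e.g., Beck & Teboulle (2009). Applying the distance estimate at the currently nearest minimizer follows Necoara et al. (2019). Passing from geometric decay of a distance to summable steps is also a known device. It appears in Phan (2016, Proposition 2.11) for feasibility problems and in Gupta et al. (2021) for gradient descent. Our contribution here is to observe that it replaces the entire limit point analysis.

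**Fixed point iterations:** Combining monotone distances with a convergent subsequence is the classical Fejér argument. Elsner et al. (1992) use it for continuous maps that move every non-fixed point strictly closer to every fixed point. Our restricted convex case follows this pattern. The usual distance estimate does not supply such strict progress at $\eta=1/L$, and the projection argument takes its place.

None of these results is invoked in our proofs.

## 2. Introduction to the Model Assumptions

We keep the notation of Ma & Zhou (2020). For a nonempty closed set $A$, let $\mathrm{dist}_A(x)$ be the distance from $x$ to $A$ and let $\mathrm{proj}_A(x)$ be the set of points of $A$ nearest to $x$.

**Assumption 1 (Solutions and smoothness).** Each $\ell_i$ attains its minimum $\ell_i^*$, with solution set $\Theta_i^*$, and $f$ attains its minimum, with solution set $\Theta^*$. Each $\ell_i$ is differentiable, and for all $x,y\in\mathbb R^d$,

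$$\ell_i(y)\le \ell_i(x)+\langle y-x,\nabla\ell_i(x)\rangle+\frac L2\|y-x\|^2 .$$

The solution sets are closed by continuity. We do not assume that they are bounded or convex.

### 2.1. Minimizer Incoherence

**Definition 1 (Minimizer incoherence).** Let

$$\epsilon:=\max_i\ \sup_{\theta\in\Theta^*}\big(\ell_i(\theta)-\ell_i^*\big).$$

The problem (P) has *full minimizer coherence* if $\epsilon=0$, that is, if $\Theta^*\subset\Theta_i^*$ for every $i$.

### 2.2. Curvature Conditions

Both curvature conditions concern the inequality

$$\ell_i(\omega)\ge \ell_i(x)+\langle \omega-x,\nabla\ell_i(x)\rangle+\frac{\mu_i}{2}\|x-\omega\|^2. \tag{1}$$

**Assumption 2 (Weak strong convexity).** There are $\mu_1,\dots,\mu_n\in[0,L]$, not all zero, such that (1) holds for all $i$, all $x\in\mathbb R^d$ and all $\omega\in\mathrm{proj}_{\Theta^*}(x)$.

This is the stated hypothesis of Ma & Zhou (2020), except that they also impose (1) on $\mathrm{proj}_{\Theta_i^*}(x)$. The bound $\mu_i\le L$ follows from smoothness, apart from the trivial case $\Theta^*=\mathbb R^d$. Some $\mu_i$ is positive because their *curvature incoherence*

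$$\alpha:=\prod_{i=1}^n\Big(1-\frac{\mu_i}{L}\Big)$$

lies in $[0,1)$ (their Definition 2).

They further claim that restricted convexity suffices for trajectory convergence. In their proof, this means (1) with $\mu_i=0$ for every $\omega\in\Theta_i^*$. Under full minimizer coherence, it implies the following condition.

**Assumption 3 (Restricted convexity).** Inequality (1) holds with $\mu_i=0$ for all $i$, all $x\in\mathbb R^d$ and all $\omega\in\Theta^*$.

## 3. One Step of SGD with Random Reshuffle

From any $\theta_0\in\mathbb R^d$, the algorithm generates

$$\text{(SGD):}\quad \theta_{k+1}=\theta_k-\eta\nabla\ell_{\xi(k)}(\theta_k),\qquad k=0,1,\dots$$

**(Random reshuffle):** *Epoch $B=0,1,\dots$ draws a uniformly random ordering $\sigma_B(0),\dots,\sigma_B(n-1)$ of $\{1,\dots,n\}$ and sets $\xi(nB+j)=\sigma_B(j)$.*

The analysis needs one preliminary result.

**Lemma 1 (One step).** *Let Assumption 1 hold, let $0<\eta\le 1/L$, and put $x^+=x-\eta\nabla\ell_i(x)$.*

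1. *If $x$ and $\omega$ satisfy (1), then*
$$\|x^+-\omega\|^2\le(1-\eta\mu_i)\|x-\omega\|^2+2\eta\big(\ell_i(\omega)-\ell_i(x^+)\big).$$
2. *For every $w\in\Theta_i^*$, it holds that $\|x^+-x\|\le\|w-x\|$.*

Write $D_k:=\mathrm{dist}_{\Theta^*}(\theta_k)$. Under Assumption 2, apply item 1 with $i=\xi(k)$, $x=\theta_k$ and $\omega\in\mathrm{proj}_{\Theta^*}(\theta_k)$. Since $D_{k+1}\le\|\theta_{k+1}-\omega\|$ and $\ell_i(\omega)-\ell_i(x^+)\le\epsilon$, we obtain

$$D_{k+1}^2\le\big(1-\eta\mu_{\xi(k)}\big)D_k^2+2\eta\epsilon. \tag{2}$$

## 4. Analysis under Full Minimizer Coherence

### 4.1. Convergence of the Trajectory

We now state the main theorem. The convergence claim is Theorem 1 of Ma & Zhou (2020), and the bound (3) is an additional conclusion.

**Theorem 1 (Trajectory convergence).** *Suppose that (P) has full minimizer coherence and satisfies Assumption 1, together with either Assumption 2 or Assumption 3. Let $0<\eta\le1/L$. Then, for every sequence of permutations, $\theta_k$ converges to a point $\theta_\infty\in\Theta^*$.*

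*Under Assumption 2, with $\rho:=\prod_{i=1}^n\sqrt{1-\eta\mu_i}<1$, it also holds that*

$$\|\theta_k-\theta_\infty\|\le\sum_{j\ge k}\|\theta_{j+1}-\theta_j\|\le\frac{nD_0}{1-\rho}\,\rho^{\lfloor k/n\rfloor}. \tag{3}$$

Under Assumption 2, the proof is the chain

$$\|\theta_{k+1}-\theta_k\|\le D_k\le\rho^{\lfloor k/n\rfloor}D_0,$$

whose two inequalities come from item 2 of Lemma 1 and from (2). Under Assumption 3, the proof extracts one convergent subsequence of epochs. Both cases are written out in Appendix B.

Some use of finite dimensionality is unavoidable in the second case. For half squared distances to convex sets and $\eta=1/L=1$, the SGD steps are projections. Alternating projections between two intersecting closed convex sets in a Hilbert space need not converge in norm (Hundal, 2004).

### 4.2. Convergence Rate Analysis

Multiplying the factors in (2) recovers Theorem 2 of Ma & Zhou (2020).

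**Theorem 2 (Linear rate).** *Suppose that (P) has full minimizer coherence and satisfies Assumptions 1 and 2, and let $\eta=1/L$. Then $D_{nB}^2\le\alpha^BD_0^2$ for all $B\ge1$ and every sequence of permutations.*

### 4.3. Comparison to the Original Proof

Our proof dispenses with two ingredients of the original argument. Each of them leaves part of the stated theorem uncovered.

The first is a summation over all iterations, used in their Proposition 2 to show that $\|\theta_{k+1}-\theta_k\|\to0$ and hence that the $n$ limit point sets agree. The summation controls

$$(1-\eta L)\sum_k\|\theta_{k+1}-\theta_k\|^2 .$$

This suffices for $\eta<1/L$, but it says nothing about the steps at $\eta=1/L$. Item 2 of Lemma 1 remains effective at the endpoint.

The second is monotonic progress towards *every* minimizer (their Lemma 1). This holds under restricted convexity. It does not follow from weak strong convexity, as item 1 below shows.

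**Proposition 1 (Role of the assumptions).** *For $n=1$ and $d=2$, there are losses satisfying Assumption 1, with full minimizer coherence, that behave as follows for every $0<\eta\le1/L$.*

1. *One loss satisfies Assumption 2, yet an SGD step increases the distance to some minimizer.*
2. *Another satisfies (1) with $\mu_1=0$ for all $x$ and all $\omega\in\mathrm{proj}_{\Theta^*}(x)$, yet it has a trajectory with $D_k\ge3/2$ for all $k$.*

By item 2, the theorem would be false if restricted convexity were read as weak strong convexity with all $\mu_i=0$. It must be read as in the original proof, and Assumption 3 covers that reading.

## 5. Analysis under Minimizer Incoherence

The recursion (2) does not require $\epsilon=0$. Unrolling it gives Theorem 3 of Ma & Zhou (2020). For an ordering $\sigma$ of the samples, define

$$M(\sigma):=\sum_{k=0}^{n-1}\prod_{s=k+1}^{n-1}\Big(1-\frac{\mu_{\sigma(s)}}{L}\Big),$$

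and let $\overline M$ be its average over all orderings.

**Theorem 3 (Convergence to a neighborhood).** *Let Assumptions 1 and 2 hold, and let $\eta=1/L$. Then, for all $B\ge1$,*

$$\mathbb E D_{nB}^2\le\alpha^BD_0^2+(1-\alpha^B)\,\frac{2\epsilon\overline M}{L(1-\alpha)}.$$

*If a fixed ordering $\sigma$ is used in every epoch, the bound holds deterministically with $M(\sigma)$ in place of $\overline M$.*

The nearest minimizer is chosen anew at each step in (2). We therefore never need (1) to hold at one fixed minimizer throughout an epoch.

## 6. Conclusion

Trajectory convergence of SGD with random reshuffle follows from two bounds on one step: a bound on the new distance to a minimizer and a bound on the step length. Under weak strong convexity, they give a geometric series. Under restricted convexity, they force a limiting epoch to be stationary. Both arguments hold for every sequence of permutations and every step size up to and including $1/L$.

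## A. Proof of Lemma 1

Smoothness and $\eta L\le1$ give $\ell_i(x^+)\le\ell_i(x)-\frac\eta2\|\nabla\ell_i(x)\|^2$, that is,

$$\|x^+-x\|^2\le2\eta\big(\ell_i(x)-\ell_i(x^+)\big). \tag{4}$$

For item 1, expand

$$\|x^+-\omega\|^2=\|x-\omega\|^2+2\eta\langle\omega-x,\nabla\ell_i(x)\rangle+\|x^+-x\|^2 .$$

Bound the second term by (1) and the third by (4). The terms in $\ell_i(x)$ cancel, leaving the claim.

For item 2, we have $\ell_i(x^+)\ge\ell_i(w)$ and $\nabla\ell_i(w)=0$. Hence (4) and smoothness at $w$ give

$$\|x^+-x\|^2\le2\eta\big(\ell_i(x)-\ell_i(w)\big)\le\eta L\|x-w\|^2\le\|x-w\|^2.\qquad\blacksquare$$

## B. Proof of Theorem 1

**Under Assumption 2.** By (2) with $\epsilon=0$, the sequence $D_k$ is nonincreasing. Each epoch uses each sample once, so $D_{n(B+1)}\le\rho D_{nB}$. Since $\Theta^*\subset\Theta^*_{\xi(k)}$, item 2 of Lemma 1 gives

$$\|\theta_{k+1}-\theta_k\|\le D_k\le\rho^{\lfloor k/n\rfloor}D_0 .$$

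Summing shows that $\theta_k$ converges and proves (3). The limit lies in the closed set $\Theta^*$ because $D_k\to0$. $\blacksquare$

**Under Assumption 3.** Fix any $\omega\in\Theta^*$. By item 1 of Lemma 1 and coherence,

$$0\le2\eta\big(\ell_{\xi(k)}(\theta_{k+1})-\ell^*_{\xi(k)}\big)\le\|\theta_k-\omega\|^2-\|\theta_{k+1}-\omega\|^2. \tag{5}$$

Thus $\|\theta_k-\omega\|$ decreases to some $r\ge0$, and the right side of (5) tends to zero. The iterates are bounded and there are finitely many orderings. So there is a subsequence of epochs, all using the same ordering $\sigma$, along which

$$(\theta_{nB},\dots,\theta_{nB+n})\to(z_0,\dots,z_n),\qquad\text{where every }\|z_j-\omega\|=r.$$

Fix $0\le j<n$ and let $i=\sigma(j)$. In the limit, (5) says that $z_{j+1}\in\Theta_i^*$, and item 2 of Lemma 1 says that no point of $\Theta_i^*$ is closer to $z_j$ than $z_{j+1}$ is.

By (1), $\langle x-\omega,\nabla\ell_i(x)\rangle\ge\ell_i(x)-\ell_i^*\ge0$ for all $x$, so $\ell_i$ is nondecreasing along rays from $\omega$. Hence the segment $[\omega,z_{j+1}]$ lies in $\Theta_i^*$, and $z_{j+1}$ is its nearest point to $z_j$. This means $\langle z_j-z_{j+1},\,\omega-z_{j+1}\rangle\le0$, and therefore

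$$\|z_j-z_{j+1}\|^2\le\|z_j-\omega\|^2-\|z_{j+1}-\omega\|^2=r^2-r^2=0.$$

So all the $z_j$ equal one point $z$. It minimizes every $\ell_i$, and thus $z\in\Theta^*$. By (5) with $\omega=z$, the sequence $\|\theta_k-z\|$ is nonincreasing. It has a subsequence tending to zero, so $\theta_k\to z$. $\blacksquare$

## C. Proof of Theorems 2 and 3

With $\eta=1/L$, applying (2) to the $n$ steps of epoch $B$ gives

$$D_{n(B+1)}^2\le\alpha D_{nB}^2+\frac{2\epsilon}{L}M(\sigma_B).$$

By induction, for every sequence of permutations,

$$D_{nB}^2\le\alpha^BD_0^2+\frac{2\epsilon}{L}\sum_{b=0}^{B-1}\alpha^{B-1-b}M(\sigma_b).$$

Theorem 2 is the case $\epsilon=0$. For Theorem 3, use $\mathbb EM(\sigma_b)=\overline M$, or $\sigma_b=\sigma$ for a fixed ordering, and sum the geometric series. $\blacksquare$

## D. Proof of Proposition 1

This example is not used in the proofs above. Let $\chi:\mathbb R\to[0,1]$ be smooth, even and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[-3,3]$ and $\chi=0$ outside $[-4,4]$. For $c\ge0$, put

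$$\ell(u,v):=v^2\Big(c+1-\chi(v)\big(1-e^{-u^4}\big)\Big).$$

The factor multiplying $v^2$ is at least $c+e^{-u^4}>0$. Hence $\Theta^*$ is the axis $v=0$, and the minimizer nearest to $(u,v)$ is $(u,0)$. Coherence is automatic for $n=1$.

The Hessian of $\ell$ is bounded, so Assumption 1 holds. Since $\ell(0,v)=(c+1)v^2$, any valid $L$ is at least $2(c+1)$, and so $\eta\le1/2$. Moreover,

$$v\,\partial_v\ell=2\ell-v^3\chi'(v)\big(1-e^{-u^4}\big)\ge2\ell\ge\ell+cv^2,$$

which is (1) at the nearest minimizer with $\mu_1=2c$. For $|v|<3$, one step reads

$$u^+=u+4\eta u^3v^2e^{-u^4},\qquad v^+=v-2\eta v\big(c+e^{-u^4}\big).$$

Write $\theta_k=(u_k,v_k)$ and start from $\theta_0=(2,2)$.

**Item 1.** Take $c=1$, so that Assumption 2 holds. For the minimizer $\omega=(-R,0)$,

$$\|\theta_1-\omega\|^2-\|\theta_0-\omega\|^2=2R(u_1-2)+\|\theta_1\|^2-\|\theta_0\|^2 .$$

Since $u_1>2$, this is positive for large $R$.

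**Item 2.** Take $c=0$. We claim that the region

$$u\ge2,\qquad \frac32+\frac1u\le v\le2,$$

which contains $\theta_0$, is invariant. In this region $e^{u^4}\ge u^8/2\ge8u^2$, so

$$0\le u^+-u\le8u^3e^{-u^4}\le u.$$

Consequently $2u^3v\ge2u^2\ge uu^+$, and

$$0\le v-v^+=\frac{u^+-u}{2u^3v}\le\frac{u^+-u}{uu^+}=\frac1u-\frac1{u^+}.$$

This proves the claim. Hence $D_k=v_k\ge3/2$ for all $k$. $\blacksquare$
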